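# Lossless and Memory-Optimal Online Ensembles for Imbalanced Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online cost-sensitive boosting with naive Bayes base learners is known to converge to its batch counterpart. This paper determines how close a one-pass algorithm can come. We consider $N$ independent examples and base learners built from finitely many averages, such as naive Bayes, LDA and QDA. Under explicit nondegeneracy conditions, the existing online boosting algorithms differ from batch training by Gaussian noise of order $N^{-1/2}$. A correction that stores a constant number of running sums reduces the difference to $N^{-3/4}$, up to logarithms. A second algorithm stores $O(\sqrt N\log N)$ examples and, with high probability, returns exactly the batch ensemble at every time. A lower bound shows that both exponents are optimal. We also prove that online SMOTEBagging and SMOTEBoost converge to their batch counterparts.

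## 1 Introduction

In seizure detection, intrusion detection and fraud screening, the events of interest are rare and expensive to miss. A classifier that minimizes the plain error rate tends to ignore them. Cost-sensitive bagging and boosting address this by reweighting or resampling the two classes before each base learner is trained.

A further difficulty appears when the examples arrive as a stream. The weight that batch boosting gives an example depends on the whole data set, whereas an online learner must choose that weight before seeing the later data.

Wang and Pineau [1], building on Oza and Russell [2], derived online versions of six cost-sensitive ensembles. Their theorems state that online AdaC2, CSB2 and RUSBoost converge to the batch algorithms for naive Bayes base learners, with a related result for UnderOverBagging. The theorems give no rate, and the two SMOTE-based algorithms are said not to converge. We strengthen these results as follows.

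1. All six online algorithms converge almost surely, at an explicit rate, for a class of base learners containing naive Bayes, LDA and QDA. For the algorithms without SMOTE, we find the limit distribution of the online–batch difference.
2. A corrected algorithm with constant memory is within $O(N^{-3/4}\log^2N)$ of the batch ensemble.
3. A lossless algorithm replaces convergence by equality, while storing $O(\sqrt N\log N)$ examples. It also reproduces bootstrap resampling exactly.
4. Every one-pass algorithm with $s$ bits of memory has error $\Omega(N^{-3/4}s^{-1/2})$ for $\log N\le s\le c\sqrt N$, already with a single feature.

Section 2 reviews earlier work, and Section 3 puts the known algorithms in a common form. Section 4 gives the new algorithms and Section 5 states the theorems. Section 6 works out an example in which the exponents are attained, and Section 7 concludes. The proofs follow in the Supplementary Materials.

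## 2 Related Work

One line of work on online ensembles aims to reproduce a batch algorithm. Poisson sampling and the convergence theorem for naive Bayes originate in [2], and were extended to cost-sensitive and transfer learning in [1], [3]. Lee and Clyde [4] made online bagging lossless by replacing the ordinary bootstrap with the Bayesian bootstrap. Pelossof et al. [5] correct outdated boosting weights when the weak hypotheses are fixed in advance. They regard an exact update as requiring all past data, and they assess their distance to AdaBoost experimentally. We know of no earlier rate for this distance, and no exact one-pass version of these boosting algorithms with sublinear memory for continuous features. A second line of work [6], [7] proves mistake bounds from an online weak learning assumption, without comparison to a batch ensemble.

Several of our ideas have precedents. Keeping only the data near a provisional threshold is the idea behind the median algorithm of Munro and Paterson [8] and the BOAT decision tree algorithm [9]. We apply it to a sequence of dependent classifiers and to the resampling randomness. The exponent $3/4$ is that of Bahadur's representation of quantiles [10], and our correction is a Newton step of the kind used in one-step estimation. Shi et al. [11] find harmonic weights in a smooth recursion with one online plug-in estimate; their logarithmic weight is the first-order term of the matrix exponential in Theorem 2. The term $N^{-1/d}$ is known for batch SMOTE [12], [13]. Our lower bound uses one-way communication, as do the bounds for quantiles of random-order streams [14].

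## 3 Technical Background

### 3.1 Data and base learners

The examples $z_n=(x_n,y_n)$ are i.i.d., with $x_n$ in a compact set $X\subset\mathbb R^d$. Both labels $y\in\{0,1\}$ have positive probability. We write $P_N$ for the average over the first $N$ examples and $I(\cdot)$ for an indicator.

A base learner consists of a bounded vector statistic $\varphi(z)$ and a score $g(x,\tau)$. If example $n$ is presented $k_n$ times, the learner computes $\tau=N^{-1}\sum_n k_n\varphi(z_n)$ and predicts $h(x;\tau)=I(g(x,\tau)>0)$.

For LDA, QDA and Gaussian naive Bayes, $\varphi$ lists the monomials of degree at most two, multiplied by the class indicators, and $g$ is the fitted log odds. For categorical naive Bayes, $\varphi$ lists indicators and $g$ is the difference of the two fitted joint probabilities.

### 3.2 Batch cost-sensitive bagging and boosting

An ensemble of $M$ learners has a state made of $3M$ blocks,
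$$\theta=(a_1,\tau_1,e_1,\dots,a_M,\tau_M,e_M)\in\mathbb R^p .$$
In round $m$, the block $a_m$ holds the total weights of the two classes, $\tau_m$ is the learner's statistic, and $e_m$ is its weighted confusion matrix.

Normalizing $a_1$ and $a_m$ to total mass one gives the class frequencies $\pi^\pm$ and the class weights $D^\pm$. Normalizing $e_m$ gives the error $\epsilon$. It also gives the error $werr$ and accuracy $wacc$ in which class $y$ is counted with cost $C_y>0$.

An example starts with weight $w_1=1$, and $w_{m+1}=w_mu_m$. Learner $m$ is trained on it at rate $\lambda_m$. The final classifier $H$ is the majority vote with weights $\alpha_m$. Table 1 lists these quantities, with $w=w_m$ and sampling parameter $\rho$. Where the pseudo-code and the derivations of [1] differ, we follow the derivations.

**Table 1.** The algorithms of [1]. AdaBoost is AdaC2 with unit costs.

| Algorithm | $u_m$ (correct; wrong) | $\lambda_m$ (positive, negative) | $\alpha_m$ |
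|---|---|---|---|
| UnderOverBagging | $1$ | $\frac mM(\rho,1)$ | $1$ |
| SMOTEBagging | $1$ | $(\rho,1)$ | $1$ |
| AdaC2 | $\frac{C_y}{2wacc};\ \frac{C_y}{2werr}$ | $(w,w)$ | $\log\frac{wacc}{werr}$ |
| CSB2 | $\frac{\epsilon}{(1-\epsilon)(\epsilon+werr)};\ \frac{C_y}{\epsilon+werr}$ | $(w,w)$ | $\log\frac{1-\epsilon}\epsilon$ |
| RUSBoost, SMOTEBoost | $\frac1{2(1-\epsilon)};\ \frac1{2\epsilon}$ | see below | $\log\frac{1-\epsilon}\epsilon$ |

The three variants of RUSBoost have rates
$$\frac{w(\rho+1)\pi^+}{D^++D^-\rho\pi^+/\pi^-}\Big(1,\frac{\rho\pi^+}{\pi^-}\Big),\qquad w\Big(\frac{\pi^+}{D^+},\frac{\rho\pi^+}{D^-}\Big),\qquad w\Big(1,\frac1\rho\Big).$$
The three variants of SMOTEBoost have rates
$$\Big(w+\frac{\pi^-}{\rho\pi^+}-1,\ w\Big),\qquad w\Big(\frac{\pi^-}{\rho D^+},\frac{\pi^-}{D^-}\Big),\qquad w(\rho,1).$$

The SMOTE rates count real and synthetic copies together. A synthetic copy is moved toward one of the example's $\kappa$ nearest positive neighbors, with $\kappa$ fixed. For these algorithms we assume that $X$ is convex and that $\varphi$ is Lipschitz in $x$. Wherever a formula is undefined or gives a negative rate, a fixed nonnegative default is used.

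Attach independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_M$ to each example, and write $\xi=(z,\Pi_1,\dots,\Pi_M)$. Rates are turned into multiplicities in one of three modes.

- **W (weighting):** $k_m=\lambda_m$.
- **P (Poisson sampling):** $k_m=\Pi_m(\lambda_m)$.
- **F (fixed-size sampling):** from the whole sample, or from each class separately, draw $\lceil\sum_n\lambda_{n,m}\rceil$ examples with replacement, with probabilities proportional to the rates.

We realize mode F as $k_{n,m}=\Pi_{n,m}(T\lambda_{n,m})$, where $T$ is the first time the total count of the group reaches the required size. Given the data and the earlier rounds, these counts are exactly multinomial.

In modes W and P, define $F(\xi;\theta)\in\mathbb R^p$ by its three blocks for round $m$:
$$\big(w_mI(y=i)\big)_i,\qquad k_m\varphi(z),\qquad \big(w_mI(y=i,\ h(x;\tau_m)=j)\big)_{i,j}.$$
Each block of $F$ depends only on earlier blocks of $\theta$. The batch algorithm computes, block by block, the solution of
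$$\theta^b_N=P_NF(\cdot\,;\theta_N^b).\tag{1}$$
Mode F and SMOTE modify the $\tau$ blocks as described above.

### 3.3 Online cost-sensitive bagging and boosting

The online algorithms evaluate each example only once, at the current state:
$$\theta_N^o=\frac1N\sum_{n\le N}F(\xi_n;\theta_n^o).\tag{2}$$
This equation is also solved block by block. Thus a learner is trained on an example before it is tested on it, as in [1], [2]. Those papers use mode P, and we also allow mode W. Online SMOTE takes its neighbors among the earlier positives.

## 4 Methods

### 4.1 Corrected online ensembles

Equation (2) differs from (1) because its terms are evaluated at outdated states. To first order, the discrepancy depends only on the mean $\bar\theta_N=N^{-1}\sum_{n\le N}\theta^o_n$ and on the Jacobian of $\mathbb EF$. Both can be tracked online. Below, $\mathbf 1_i$ is the $i$th coordinate vector.

**Algorithm 1 (corrected online ensemble; mode W or P).** Start with $\theta_0^o=0$ and with $Y_i=0$, $\beta_i=0$ for $i\le p$. For $n=1,2,\dots$:

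1. Set $i=1+(n\bmod p)$ and $b_n=n^{-1/3}$.
2. Add $F(\xi_n;\theta^o_{n-1}+b_n\mathbf 1_i)-F(\xi_n;\theta^o_{n-1})$ to $Y_i$, and add $b_n$ to $\beta_i$.
3. Update $\theta^o_n$ by (2), update $\bar\theta_n$, and discard the example.

At any time $N\ge p$, let $\hat A_N$ have columns $Y_i/\beta_i$, and output
$$\theta_N^c=\bar\theta_N+(\mathrm{Id}-\hat A_N)^{-1}(\theta_N^o-\bar\theta_N).$$

The inverse exists because $\hat A_N$ is strictly block lower triangular. The algorithm stores $O(p^2)$ numbers and evaluates $F$ three times per example.

### 4.2 Lossless online ensembles

The weights and rates of an example depend on it only through its *pattern* $\sigma=(y,h(x;\tau_1),\dots,h(x;\tau_M))$. Examples whose patterns will not change can therefore be merged now and weighted later.

Let $B(\theta,r)$ be the set of *borderline* examples $\xi$: those for which, for some $m$,
$$|g(x,\tau_m)|\le r\quad\text{or}\quad \Pi_m\text{ has a point within distance }r\text{ of }\lambda_m(z;\theta).$$
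The second condition is omitted in mode W. Put $r_n=n^{-1/2}\log n$.

**Algorithm 2 (lossless online ensemble; mode W, P or F).** Place the first $n_0$ examples in a buffer. At times $n_0,2n_0,4n_0,\dots$, after processing the current example, set the pilot state $\hat\theta$ to the result of Replay. For $n>n_0$:

1. If $\xi_n\in B(\hat\theta,r_n)$, add $\xi_n$ to the buffer.
2. Otherwise compute its pattern $\sigma$ at $\hat\theta$ and increase the count of cell $\sigma$. In mode W, add $\varphi(z_n)$ to the cell's sum. In modes P and F, add $k_m=\Pi_m(\lambda_m(z_n;\hat\theta))$ and $k_m\varphi(z_n)$ to the cell's sums for each $m$. Discard the example.

*Replay*, which also produces the output at any time, runs the batch algorithm on the buffer and the cells. Members of a cell keep their recorded pattern and, in modes P and F, their recorded multiplicities. All weights and rates are recomputed.

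There are at most $2^{M+1}$ cells. The Poisson processes of buffered examples are sampled on demand. Neither algorithm needs to know $N$ or the distribution.

## 5 Theoretical Analysis

Let $\Phi(\theta)=\mathbb EF(\xi;\theta)$, which is the same in modes W and P. Let $\theta^*$ be the solution of $\theta^*=\Phi(\theta^*)$, found block by block. We use three conditions.

- **(A1)** At $\theta^*$, no default value is used and all rates are positive. Near each $\tau_m^*$, the score $g(x,\cdot)$ is $C^2$ with derivatives bounded uniformly in $x$.
- **(A2)** $\Pr(|g(x,\tau_m^*)|\le r)\le Cr$ for all $m$ and all $r>0$.
- **(A3)** The bound in (A2) holds uniformly for $\tau$ near $\tau_m^*$, and $\Phi(\theta)=\theta^*+A(\theta-\theta^*)+O(|\theta-\theta^*|^2)$ for some matrix $A$.

Condition (A1) excludes, for example, singular limiting covariances and boosting rounds with zero error. Constants $c,C$ may depend on the distribution, the algorithm and $M$, but not on $N$.

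**Proposition 1.** *Given (A1), conditions (A2) and (A3) hold in each of the following cases.*

*(a) The feature $x$ takes finitely many values, none with a zero limiting score.*

*(b) The learner is LDA, QDA or Gaussian naive Bayes. The class densities are Lipschitz on a neighborhood in $\mathbb R^d$ of each boundary $\{x\in X:g(x,\tau_m^*)=0\}$. The gradient $\nabla_xg(x,\tau_m^*)$ is nonzero on that boundary, and where two boundaries meet, their gradients are linearly independent.*

The first theorem concerns the algorithms of [1] themselves.

**Theorem 1.** *Assume (A1) and (A2). For every algorithm in Table 1, and any choice of online and batch modes, almost surely*
$$|\theta_N^o-\theta^*|+|\theta_N^b-\theta^*|=O(\nu_N).$$
*Here $\nu_N=\sqrt{\log N/N}$ without SMOTE, and $\nu_N=\sqrt{\log N/N}+N^{-1/d}$ with SMOTE. If (A2) is weakened to $\Pr(g(x,\tau_m^*)=0)=0$, both states still converge to $\theta^*$ almost surely.*

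The remaining theorems concern the algorithms without SMOTE. The online and batch runs use the same mode and the same Poisson processes. Put $\Sigma=\operatorname{Cov}F(\xi;\theta^*)$ and $R=(\mathrm{Id}-A)^{-1}$.

**Theorem 2.** *Assume (A1) and (A3), in mode W or P. Then $\sqrt N(\theta_N^b-\theta^*)$ and $\sqrt N(\theta^o_N-\theta_N^b)$ converge jointly in distribution to independent centered Gaussian vectors. Their covariances are $R\Sigma R^\top$ and*
$$\Gamma=\mathbb E\big[(e^{UA}-R)\,\Sigma\,(e^{UA}-R)^\top\big],\qquad U\sim\mathrm{Exp}(1).$$
*Moreover, $\Gamma=0$ if and only if $A\Sigma=0$.*

The online error is therefore the batch error plus independent noise. Algorithm 1 removes this noise.

**Theorem 3.** *Under the conditions of Theorem 2, almost surely*
$$|\theta^c_N-\theta_N^b|=O(N^{-3/4}\log^2N).$$
*This remains true with the running sums kept to $O(\log N)$ bits.*

**Theorem 4.** *Assume (A1) and (A2), in mode W, P or F. With probability at least $1-Ce^{-c\log^2n_0}$, the following holds for all $N$ simultaneously. Algorithm 2 outputs exactly $\theta_N^b$, and its buffer contains at most $n_0+C\sqrt N\log N$ examples.*

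If the horizon is known, the choice $n_0=\lceil\sqrt N\rceil$ makes the failure probability smaller than every power of $1/N$.

For the lower bound take $d=1$ and mode W, with $\varphi$ Lipschitz in $x$. Write $S_N=P_N\varphi$ and $S^*=\mathbb E\varphi$.

- **(B1)** For $S_N$ near $S^*$, the first batch learner is $I(x>t(S_N))$, where $t$ is $C^2$ and $\operatorname{Var}(\nabla t(S^*)\cdot\varphi)>0$. Near $t^*=t(S^*)$, both classes have bounded densities and the negative density is bounded away from zero.
- **(B2)** The target is $\Psi_N=\Psi(S_N,S_N^>)$, where $S_N^>=P_N[\varphi\, I(x>t(S_N))]$. The real function $\Psi$ is $C^2$ near the limit of its arguments, and at that limit $\Psi':=\partial_2\Psi\cdot\varphi(t^*,0)\ne0$.

The last condition says that the target responds when a negative example at the first threshold changes sides. When $\varphi$ contains the class indicators, the vote $\alpha_1$ of AdaC2, CSB2 or RUSBoost has this property.

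**Theorem 5.** *Assume (B1) and (B2). There is $c>0$ such that the following holds for all large $N$ and all $\log N\le s\le c\sqrt N$. If a randomized one-pass algorithm keeps at most $s$ bits between examples, its output $\hat\Psi$ satisfies*
$$\Pr\big(|\hat\Psi-\Psi_N|\ge cN^{-3/4}s^{-1/2}\big)\ge0.9 .$$
*The algorithm may know $N$ and the distribution.*

## 6 Discussion of the Results

**From states to predictions.** Under (A3), the $m$th learners of two states $\theta,\theta'$ near $\theta^*$ disagree on a fresh example with probability $O(|\theta-\theta'|)$. The same holds for the final classifiers if the votes are constant, or if no signed sum $\sum_m\pm\alpha_m^*$ vanishes. The next example shows that the lower bounds also reach the final classifier.

**An example.** Let the classes be equally likely, with negatives uniform on $[-3,1]$ and positives uniform on $[-1,3]$. Run AdaC2 with LDA in mode W, with $M=2$, $C_1=3$ and $C_0=1$. For class masses $m_y$, means $\mu_y$ and pooled variance $v$, the LDA threshold is
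$$\frac{\mu_0+\mu_1}2-\frac{v\log(m_1/m_0)}{\mu_1-\mu_0}.$$

The first limiting threshold is $t_1=0$. It has derivative $1/2$ in $\mu_0$, so (B1) holds. The odds $q=wacc/werr$ equal $(3/2)/(1/2)=3$.

Now move a mass $\delta$ of negatives at $x=0$ to the misclassified side. Up to a common factor, the second-round moments of orders $0,1,2$ are
$$\text{negative: }\Big(\tfrac{3+q}8+(q-1)\delta,\ \tfrac{q-9}{16},\ \tfrac{27+q}{24}\Big),\qquad\text{positive: }3\Big(\tfrac{3+q}8,\ \tfrac{9-q}{16},\ \tfrac{27+q}{24}\Big).$$
At $(q,\delta)=(3,0)$ we get $\mu_1=-\mu_0=1/2$ and $v=17/12$, and
$$t_2=-\tfrac{17}{12}\log3\approx-1.56,\qquad \partial_qt_2=-\tfrac5{12}\log 3,\qquad\partial_\delta t_2=\tfrac{40-10\log3}9 .$$

Thus (A1) holds and Proposition 1(b) applies. The second learner is correct on all positives, which carry weight $3/4$. Hence $\alpha_2^*\ge\log9>\alpha_1^*$, and near $\theta^*$ the final classifier is $I(x>t_2)$.

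Apply Theorem 2 to $t_2$. The coefficient of $U^2/2$ comes only from the chain of dependence $\tau_1\to e_1\to\tau_2$. Since $dq/dt_1=-2$, it equals $\frac56\log3$ times the influence function of $t_1$, and so it is nonzero. The uncorrected online classifier therefore disagrees with the batch classifier on a set whose probability has exact order $N^{-1/2}$.

Next, $q=(3/2-\delta)/(1/2+\delta)$ gives $dq/d\delta=-8$. Hence $t_2$ satisfies (B2), with $\Psi'=(40+20\log3)/9$. The density of $x$ is at least $1/8$ on $[-3,3]$. So if any classifier disagrees with $H$ with probability $\varepsilon$, its nearest threshold classifier determines $t_2$ to within $16\varepsilon$. Theorem 5 thus applies to disagreement with $H$, and we obtain the following comparison.

| Algorithm | Memory | Disagreement with batch | Limit for every one-pass algorithm |
|---|---|---|---|
| Recursion (2) | $O(1)$ numbers | order $N^{-1/2}$ | |
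| Algorithm 1 | $O(\log N)$ bits | $O(N^{-3/4}\log^2N)$ | $\Omega(N^{-3/4}/\sqrt{\log N})$ with this memory |
| Algorithm 2 | $O(\sqrt N\log N)$ examples | $0$ | needs $\Omega(\sqrt N)$ bits |

**Scope.** Theorem 4 counts stored examples while Theorem 5 counts bits. They match up to logarithms under the usual convention that a number occupies $O(\log N)$ bits. We do not claim that Theorem 5 is tight for intermediate memory sizes. Throughout, $M$ and the class probabilities are fixed. In particular, the bagging theorem of [1], which allows general proportional learners and $M\to\infty$, is not a special case of our results.

## 7 Conclusions

The known convergence of online cost-sensitive boosting has been sharpened to a limit law, and extended to more base learners and to SMOTE. The existing algorithms do not make the best use of their memory: a correction improves the exponent from $1/2$ to the optimal $3/4$. With about $\sqrt N$ stored examples, which is also necessary, the batch ensemble is recovered exactly. Intermediate memory sizes, growing ensembles and drifting streams remain open.

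## Supplementary Materials

We use two standard facts repeatedly.

**(T1)** *Bernstein's inequality* [15, Theorem 2.10]. Suppose $X_n$ are independent and $\mathbb E|X_n|^j\le j!K^jv_n$ for all $j\ge2$. Then, with probability at least $1-2e^{-u}$,
$$\Big|\sum_n(X_n-\mathbb EX_n)\Big|\le CK\Big(\sqrt{u\textstyle\sum_nv_n}+u\Big).$$

**(T2)** Let $B_n\uparrow\infty$. Suppose that $\sum\mathbb E|X_n|/B_n<\infty$, or that the $X_n$ are martingale differences with $\sum\mathbb E|X_n|^2/B_n^2<\infty$. Then $\sum X_n/B_n$ converges almost surely, so Kronecker's lemma gives $\sum_{n\le N}X_n=o(B_N)$.

### A. Proof of Proposition 1

For a fixed pattern, the weights and rates are smooth near $\theta^*$. In case (a), the scores are bounded away from zero and the patterns are locally constant, which proves the claim.

In case (b), put $g_m=g(\cdot,\tau_m^*)$. Cover the $m$th boundary by finitely many boxes, in each of which one partial derivative of $g(\cdot,\tau)$ stays away from zero for $\tau$ near $\tau_m^*$. Fubini's theorem gives the uniform version of (A2). Using $g_l$ and $g_m$ as two local coordinates gives, in the same way,
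$$\Pr(|g_l|\le r,\ |g_m|\le r)=O(r^2),\qquad l\neq m.\tag{3}$$

Each component of $\Phi$ is a finite sum of smooth functions of $\theta$ multiplied by integrals $\int f\prod_m\chi_m(x;\theta)\,dx$. Here $f$ is a monomial times a class density, and $\chi_m$ indicates $\{g(x,\tau_m)>0\}$ or its complement. Let $r=|\theta-\theta^*|$. By (3), such an integral differs from its value at $\theta^*$ by
$$\sum_m\int f\,[\chi_m(x;\theta)-\chi_m(x;\theta^*)]\prod_{l\ne m}\chi_l(x;\theta^*)\,dx+O(r^2).$$

In the $m$th term, use a smooth partition of unity and local coordinates $(v,v')$ with $v=g_m(x)$. Absorb the partition function and the Jacobian into $f$. For fixed $v'$, the perturbed score changes sign at
$$v=-\nabla_\tau g(x(0,v'),\tau_m^*)\cdot(\tau_m-\tau_m^*)+O(r^2).$$
Between $0$ and this root, replace $f\prod_{l\ne m}\chi_l$ by its value at $v=0$. This costs $O(r^2)$, by the Lipschitz condition and (3). What remains is linear in $\tau_m-\tau_m^*$, up to $O(r^2)$. ∎

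### B. Proof of Theorem 1

Fix a small closed ball $\Theta$ centered at $\theta^*$, on which all rates lie in $[c,\Lambda/2]$. Put $Q=1+\sum_m\Pi_m(\Lambda)$, and note that $\mathbb Ee^Q<\infty$. Let $F(\xi;\theta,t)$ denote $F$ with $\Pi_m(\lambda_m)$ replaced by $\Pi_m(t_m\lambda_m)$. For a large constant $L\ge1$, define
$$\omega(\xi;\theta,r)=LQ\,\big(r+I(\xi\in B(\theta,Lr))\big).$$

**Lemma 1.** *Let $\theta,\theta'\in\Theta$, with $|\theta-\theta'|\le r\le1$ and $|t_m-1|\le r$ for all $m$.*

*(a) The scores at $\theta$ and $\theta'$ differ by at most $Lr$. If the patterns agree, then $|t_m\lambda_m(z;\theta')-\lambda_m(z;\theta)|\le Lr$. Hence an example outside $B(\theta,Lr)$ has the same pattern and Poisson counts at $(\theta',t)$ as at $(\theta,1)$.*

*(b) $|F(\xi;\theta)|\le LQ$ and $|F(\xi;\theta',t)-F(\xi;\theta)|\le\omega(\xi;\theta,r)$.*

*(c) $\mathbb E\,\omega(\xi;\theta,r)^j\le j!\,C^jr$ for all $j\ge1$. This holds at $\theta=\theta^*$ under (A2), and on all of $\Theta$ under (A3).*

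*Proof.* The scores are Lipschitz on $\Theta$, and so are the weights and rates of each fixed pattern. This gives (a), and also (b) outside $B(\theta,Lr)$. On that set, both values of $F$ are $O(Q)$.

For (c), the event that some score is at most $Lr$ in absolute value has probability $O(r)$ and is independent of $Q$. For an interval $V$ determined by $z$, the Mecke formula for Poisson processes gives
$$\mathbb E[Q^j\,\#(\Pi_m\cap V)\mid z]\le|V|\,\mathbb E(1+Q)^j.$$
Thus $\mathbb E[Q^j;B(\theta,Lr)]\le Cr\,\mathbb E(1+Q)^j\le Cr\,j!\,\mathbb Ee^{1+Q}$, and (c) follows. ∎

**The effect of SMOTE.** For a positive example, let $\Delta_n$ be the distance to its $\kappa$th nearest earlier positive, or $\operatorname{diam}X$ if there are fewer than $\kappa$. Put $\Delta_n=0$ for negatives. Both online and batch SMOTE move a copy of example $n$ by at most $\Delta_n$. When the preceding blocks are near their limits, its contribution to $N\tau_m$ therefore changes by $O(Q_n\Delta_n)$.

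Cover $X$ by $O(r^{-d})$ sets of diameter at most $r$. Each contains at most $\kappa$ examples with $\Delta_n>r$. Hence
$$\sum_{n\le N}\Delta_n\le\int_0^{\operatorname{diam}X}\min(N,Cr^{-d})\,dr=O(N^{1-1/d}+\log N).$$
The $Q_n$ are independent of the data, and convexity gives $\mathbb Ee^{uQ}\le e^{Cu}$ for $0\le u\le1$. By Markov's inequality, with probability at least $1-N^{-2}$,
$$N^{-1}\sum_{n\le N}Q_n\Delta_n\le C\nu_N.\tag{4}$$

**Lemma 2.** *Assume (A1) and (A2), without SMOTE, and let $0<\delta\le c$. With probability at least $1-Ce^{-cN\delta^2}$, we have $|\theta_N^b-\theta^*|\le C\delta$, and in mode F every stopping time satisfies $|T-1|\le\delta$.*

*Proof.* Let $\delta_j=K^j\delta$. By (T1) and Lemma 1(c), the following hold with the stated probability:

- each class has at least $cN$ examples;
- $|P_NF(\cdot\,;\theta^*)-\theta^*|\le\delta$;
- $P_N\omega(\cdot\,;\theta^*,\delta_j)\le C'\delta_j$ for $0\le j<3M$, where $C'$ does not depend on $K$.

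Suppose that the first $j$ blocks of $\theta_N^b$ are jointly within $\delta_j$ of their limits. If the next block is sampled in mode F, each group has total rate $S\ge cN$. Given the data and the earlier rounds, $ST$ is a sum of $\lceil S\rceil$ independent standard exponentials. So $|T-1|\le\delta$ except with probability $Ce^{-cN\delta^2}$.

Now apply Lemma 1(b) to the state formed by the first $j$ blocks of $\theta_N^b$ and the remaining blocks of $\theta^*$. It shows that block $j+1$ is within $\delta+C'\delta_j$ of its limit. The induction closes with $K=C'+3$. ∎

This choice of $K$ leaves room for an additional error $\delta$ in each block. Take $\delta$ to be a large multiple of $\nu_N$ and use (4). The Borel–Cantelli lemma then gives the batch half of Theorem 1, with or without SMOTE.

The same argument covers any sampling scheme that puts $\tau_m$ within $O(\nu_N)$ of $P_N[\lambda_m\varphi]$ with conditional probability $1-O(N^{-2})$. By Hoeffding's inequalities, this includes the undersampling without replacement in batch RUSBoost1 and RUSBoost3.

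For the online half, argue by induction on the blocks. For each integer $K$, (T1), Lemma 1(c) and the Borel–Cantelli lemma give, almost surely,
$$\sum_{n\le N}\omega(\xi_n;\theta^*,\min(K\nu_n,1))=O(N\nu_N).$$
Likewise $P_NF(\cdot\,;\theta^*)=\theta^*+O(\nu_N)$.

By the induction hypothesis, almost surely there is a $K$ such that the earlier blocks of $\theta_n^o$ are eventually within $K\nu_n$ of their limits. Lemma 1(b) then bounds the current block of $F(\xi_n;\theta_n^o)-F(\xi_n;\theta^*)$ by the $n$th summand above. The finitely many exceptional terms contribute $O(1/N)$ to (2). SMOTE contributes $O(\nu_N)$ by (4). This completes the induction.

Finally, suppose only that zero scores have probability zero. Then $\mathbb E\,\omega(\xi;\theta^*,r)\to0$ as $r\to0$, by dominated convergence. Repeat both inductions with a fixed radius $r$, using the strong law and, in mode F, the same bound on $T$. The upper limit of the error in the current block is at most $\mathbb E\,\omega(\xi;\theta^*,r)$ for every small rational $r>0$, so it is zero. ∎

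### C. Proofs of Theorems 2 and 3

Write $\zeta_n=F(\xi_n;\theta^*)-\theta^*$, $\bar\zeta_N=P_N\zeta$ and $\varepsilon_N=N^{-3/4}\log^2N$.

**Lemma 3.** *Under the conditions of Theorem 2, almost surely,*
$$\theta_N^b-\theta^*=\bar\zeta_N+A(\theta_N^b-\theta^*)+O(\varepsilon_N),\tag{5}$$
$$\theta_N^o-\theta^*=\bar\zeta_N+A(\bar\theta_N-\theta^*)+O(\varepsilon_N).\tag{6}$$

*Proof.* Put $G(\xi;\theta)=F(\xi;\theta)-F(\xi;\theta^*)-\Phi(\theta)+\theta^*$, which has mean zero.

Take a $1/N$-net of the ball $|\theta-\theta^*|\le r_N$, with $O(N^p)$ points. Apply (T1) with $u=(p+2)\log N$ and Lemma 1. Almost surely, for large $N$, every net point satisfies
$$|P_NG(\cdot\,;\theta)|\le C\sqrt{r_N\log N/N},\qquad P_N\omega(\cdot\,;\theta,1/N)\le C\log N/N .$$
Lemma 1 also shows that $\Phi$ is Lipschitz. Hence $P_NG=O(\varepsilon_N)$ uniformly on the ball, which eventually contains $\theta_N^b$. Equation (1) reads $\theta_N^b=\bar\zeta_N+\Phi(\theta_N^b)+P_NG(\cdot\,;\theta_N^b)$, and (A3) gives (5).

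For (6), let $I_n=I(\theta_{n-1}^o\in\Theta,\ |\theta^o_{n-1}-\theta^*|\le r_n)$. By Theorem 1, eventually $I_n=1$. Eventually also $Q_n\le2\log n$, so that $|\theta^o_n-\theta^o_{n-1}|\le n^{-1}\log^2n$. Replacing $\theta_n^o$ by $\theta^o_{n-1}$ in the sum in (2) therefore changes that sum by at most
$$O(1)+\sum_{n\le N}I_n\,\omega(\xi_n;\theta_{n-1}^o,n^{-1}\log^2n).$$
The $n$th term has mean $O(n^{-1}\log^2n)$, so (T2) bounds the total by $O(\log^4N)$.

The variables $I_nG(\xi_n;\theta_{n-1}^o)$ are martingale differences with second moments $O(r_n)$. By (T2), their sum is $o(N^{1/4}\log^2N)$. Lastly, (A3) gives
$$\sum_{n\le N}\Phi(\theta^o_{n-1})=N\theta^*+NA(\bar\theta_N-\theta^*)+O(\log^3N).$$
Adding these estimates proves (6). ∎

**Proof of Theorem 2.** Let $\mathcal H$ map a sequence to its sequence of running means. It preserves the bound $O(\varepsilon_N)$. The matrix $A$ is strictly block lower triangular, so $A^{3M}=0$. Iterating (6) gives
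$$\theta_N^o-\theta^*=\sum_{j<3M}A^j(\mathcal H^{j+1}\zeta)_N+O(\varepsilon_N).$$

We have $(\mathcal H^{j+1}\zeta)_N=N^{-1}\sum_{i\le N}c_j(N,i)\zeta_i$, where $c_0=1$ and $c_j(N,i)=\sum_{n=i}^Nc_{j-1}(n,i)/n$. Comparing sums with integrals gives, by induction on $j$,
$$c_j(N,i)=\frac{\log^j(N/i)}{j!}+O\Big(\frac{(1+\log N)^j}{i}\Big).$$
The error terms contribute $O(N^{-1}\log^{3M}N)$ in $L^1$. Together with (5), this yields
$$\theta_N^b-\theta^*=\frac1N\sum_{i\le N}R\zeta_i+o_P(N^{-1/2}),$$
$$\theta_N^o-\theta_N^b=\frac1N\sum_{i\le N}\big(e^{A\log(N/i)}-R\big)\zeta_i+o_P(N^{-1/2}).$$

The coefficients are bounded by a power of $\log N$, and $\zeta_i$ has all moments. So Lyapunov's central limit theorem applies. For $i$ uniform on $\{1,\dots,N\}$, the moments of $\log(N/i)$ converge to those of $U$, which gives the stated covariances. The cross-covariance vanishes because $\mathbb Ee^{UA}=\sum_jA^j=R$.

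If $\Gamma=0$, then $(e^{uA}-R)\Sigma=0$ for all $u\ge0$. Differentiating at $u=0$ gives $A\Sigma=0$. Conversely, $A\Sigma=0$ implies $e^{uA}\Sigma=\Sigma=R\Sigma$. ∎

**Proof of Theorem 3.** Subtracting (5) from (6) and rearranging gives
$$\theta_N^b=\bar\theta_N+R(\theta_N^o-\bar\theta_N)+O(\varepsilon_N).$$

For large $n$ with $I_n=1$, the increment of $Y_i$ has conditional mean $b_nA\mathbf 1_i+O(b_n^2)$, by (A3) and $r_n=O(b_n)$. Its conditional second moment is $O(b_n)$, by Lemma 1. Hence (T2) gives
$$Y_i=\beta_iA\mathbf 1_i+O(N^{1/3}\log N).$$
Since $\beta_i\asymp N^{2/3}$, we get $\hat A_N-A=O(N^{-1/3}\log N)$. Also $\theta_N^o-\bar\theta_N=O(r_N)$ by Theorem 1. Replacing $R$ by $(\mathrm{Id}-\hat A_N)^{-1}$ thus costs $O(N^{-5/6}\log^2N)$, which proves the bound.

For the last assertion, round the $n$th increment of every running sum to a multiple of $2^{-\lceil2\log_2n\rceil}$. The rounding errors are summable, so they are absorbed by the $O(1)$ terms already allowed in the sums in Sections B and C. The sums are $O(N)$ in size and therefore occupy $O(\log N)$ bits. ∎

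### D. Proof of Theorem 4

We may assume that $n_0$ is large, since otherwise the claim is trivial for a suitable $C$. Put $\eta=1/(3L)$. Apply Lemma 2 and sum over $N\ge n_0$. With probability at least $1-Ce^{-c\log^2n_0}$,
$$|\theta_N^b-\theta^*|\le\eta r_N\quad\text{and}\quad|T-1|\le\eta r_N\tag{7}$$
for all $N\ge n_0$ and all stopping times $T$ of the batch run on $N$ examples. Work on this event.

*Exactness.* Replay is exact for $N\le n_0$. Let $N>n_0$, and suppose it was exact at all earlier times. An example discarded at time $n\le N$ was tested against a pilot $\hat\theta=\theta_{n'}^b$ with $n/2\le n'<n$. By (7),
$$|\hat\theta-\theta_N^b|\le\eta(\sqrt2+1)r_n\le r_n/L.$$
By Lemma 1(a), its recorded pattern is its pattern at $\theta_N^b$. In modes P and F, its recorded multiplicity equals $\Pi_m(t\lambda_m(z_n;\theta_N^b))$ for every $t$ with $|t-1|\le3\eta r_N$.

Now compare Replay with the batch run block by block. If the earlier blocks agree, all weights and rates agree. In modes W and P, the next block is then the same sum in both runs.

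In mode F, the required sample sizes agree. The total counts in the two runs are nondecreasing functions of $t$ that coincide on $[1-3\eta r_N,1+3\eta r_N]$. By (7), the batch count first reaches the required size in the interior of this interval. Replay therefore stops at the same $T$, and the next block agrees. So Replay returns $\theta_N^b$.

*Memory.* The pilot used at time $n$ is within $r_n/L$ of $\theta^*$. Lemma 1(a) gives $B(\hat\theta,r_n)\subset B(\theta^*,2r_n)$. The events $\xi_n\in B(\theta^*,2r_n)$ are independent and have probabilities $O(r_n)$, and $\sum_{n\le N}r_n\le2\sqrt N\log N$. By Chernoff's bound, more than $C\sqrt N\log N$ of the first $N$ occur with probability at most $e^{-\sqrt N}$. Summing over $N\ge n_0$ finishes the proof. ∎

### E. Proof of Theorem 5

By conditioning on its random bits, we may assume that the algorithm is deterministic. Let $\mathcal A$ be the first $\lfloor N/2\rfloor$ examples and $\mathcal B$ the rest. Let the message $\mathcal M$ consist of the memory after $\mathcal A$, together with $\sum_{\mathcal A}\varphi$ rounded to multiples of $N^{-2}$. It has at most $Cs$ bits.

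The pair $(\mathcal M,\mathcal B)$ determines $\hat\Psi$. It also determines a vector $\hat S=S_N+O(N^{-3})$ and the threshold $\hat t=t(\hat S)$.

Let $\mathcal E$ be the event that the rounded sum over $\mathcal A$ and the sum over $\mathcal B$ are within $K\sqrt N$ of $|\mathcal A|S^*$ and $|\mathcal B|S^*$ respectively. Choose $K$ so that $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, both $\hat t$ and $t(S_N)$ lie in a fixed window $W=[t^*-K'N^{-1/2},\,t^*+K'N^{-1/2}]$, and they differ by $O(N^{-3})$.

Divide $W$ into $\ell\le\sqrt N$ equal bins, and let $J$ be the bin containing $\hat t$. The constants below do not depend on $\ell$.

*Step 1: the first half cannot predict the bin.* On $\mathcal E$,
$$\hat t=t^*+\nabla t(S^*)\cdot(\hat S-S^*)+O(1/N).$$
Apply the Berry–Esseen theorem to the sum over $\mathcal B$, which is nondegenerate by (B1). For every interval $V$,
$$\Pr(\mathcal E,\ \hat t\in V\mid\mathcal A)\le C(\sqrt N|V|+N^{-1/2}).$$
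In particular,
$$\Pr(\mathcal E,\ J=j\mid\mathcal A)\le C/\ell.\tag{8}$$
Also, the probability that $\mathcal E$ holds and $\hat t$ is within $\gamma$ bin widths of a bin edge is at most $C(\gamma+\ell/\sqrt N)$.

*Step 2: the target encodes a count.* Call a negative example of $\mathcal A$ *hidden* if it lies in $W$. Let $\mathcal C$ reveal all of $\mathcal A$, except that for a hidden example it reveals only the label and the bin. Let $Z$ be the number of hidden examples in bin $J$ that exceed $\hat t$.

With probability at least $0.99$, the following hold:

- $W$ contains $O(\sqrt N)$ examples;
- no two of them are within distance $N^{-2}$, since the expected number of such pairs is $O(N^{-1/2})$;
- $P_N[\varphi\,I(x>t^*)]$ is within $O(N^{-1/2})$ of its mean.

Suppose that these and $\mathcal E$ hold. Both arguments of $\Psi$ are then within $O(N^{-1/2})$ of their limits, so linearizing $\Psi$ costs $O(1/N)$. Replacing $t(S_N)$ by $\hat t$ reclassifies at most one example. Replacing $\varphi(x,0)$ by $\varphi(t^*,0)$ for all hidden examples changes $S_N^>$ by $O(1/N)$. Therefore
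$$\Psi_N=\Psi_0+\Psi'Z/N+O(1/N),\tag{9}$$
where $\Psi_0$ is a function of $(\mathcal M,\mathcal C,\mathcal B)$.

*Step 3: the message says little about bin $J$.* Let $\Xi_j$ be the vector of positions of the hidden examples in bin $j$. These vectors are independent given $\mathcal C$. Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence of the law of $\Xi_j$ given $(\mathcal M,\mathcal C)$ from its law given $\mathcal C$.

The mean of $\mathrm{KL}_j$ is the conditional mutual information of $\Xi_j$ and $\mathcal M$. By independence and the chain rule, the sum of these means is at most the entropy of $\mathcal M$, and so at most $Cs$. Each $\mathrm{KL}_j$ is a function of $\mathcal A$, so (8) gives
$$\mathbb E[\mathrm{KL}_J;\mathcal E]\le Cs/\ell.$$
Choose $\ell=\lceil K''s\rceil$ to make this at most $10^{-4}$.

Since $\mathcal B$ is independent of $\mathcal A$, conditioning on it does not change these laws. By Pinsker's inequality, replacing the law of $\Xi_J$ given $(\mathcal M,\mathcal C,\mathcal B)$ by the law of the same bin given $\mathcal C$ changes probabilities on $\mathcal E$ by at most $0.01$ on average.

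*Step 4: the count is spread out.* The number $n_j$ of hidden examples in bin $j$ is binomial with mean at least $2\mu$, where $\mu=c'\sqrt N/\ell$ for a constant $c'>0$. By (8) and Chernoff's bound, $\Pr(\mathcal E,\ n_J<\mu)\le Ce^{-\mu/4}$.

Suppose that $n_J\ge\mu$ and that $\hat t$ is at least $\gamma$ bin widths from the edges. Under the replaced law, $Z$ is binomial with variance at least $c\gamma\mu$. It then takes any one value with probability at most $C/\sqrt{\gamma\mu}$.

By (9), the inequality $|\hat\Psi-\Psi_N|\le\varepsilon\sqrt\mu/N$ forces $Z$ into an interval of length $O(\varepsilon\sqrt\mu+1)$ determined by $(\mathcal M,\mathcal C,\mathcal B)$. Collecting all the bounds,
$$\Pr\Big(|\hat\Psi-\Psi_N|\le\frac{\varepsilon\sqrt\mu}N\Big)\le0.03+C\Big(\gamma+\frac\ell{\sqrt N}+e^{-\mu/4}+\frac{\varepsilon+\mu^{-1/2}}{\sqrt\gamma}\Big).$$
Choose $\gamma$ small, then $\varepsilon$ small, and then the constant in $s\le c\sqrt N$ small. The right side is then below $0.1$. Since $\sqrt\mu/N\asymp N^{-3/4}s^{-1/2}$, the theorem follows. ∎
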